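# Horizontally Scalable Submodular Maximization without the 1/r Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

When machines have fixed capacity, distributed submodular maximization needs several rounds. The tree-based algorithm of Lucic et al. (2016) uses $r=\lceil\log_{\mu/k}(n/k)\rceil$ rounds for $n$ items, solution size $k$ and capacity $\mu$. Under a hereditary constraint it guarantees a factor $\alpha/r$, where $\alpha$ is the factor of the centralized greedy algorithm. This guarantee vanishes as the data set grows. We remove the loss by replicating selected items. Every capacity $\mu\ge 2k$ then gives $\Omega(\alpha)$ in $O(r)$ rounds, and capacity $O(k/\varepsilon)$ suffices for $(1-\varepsilon)\alpha$. We also determine the exact value of each additional round: up to constant factors in the capacity, the best guarantee for hereditary constraints in $T\ge r$ rounds is $\alpha(T-r+1)/T$. For cardinality and matroid constraints, a constant factor more capacity yields $1/2-\varepsilon$ and $1/4-\varepsilon$ in exactly $r$ rounds.

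## 1. Introduction

Selecting a small, valuable subset of a large data set is often modeled as constrained submodular maximization. On a cluster, the usual method solves random parts of the data separately and merges the solutions on one machine. The merge requires room for about $\sqrt{nk}$ items, so adding machines does not help once $n$ is large.

Lucic et al. (2016) avoid this bottleneck by partitioning and compressing repeatedly. Their algorithm, TREE, finishes in $r$ rounds at capacity

$$\mu_r=k\,(n/k)^{1/r}.$$

They prove a factor of $1/(r(1+\beta))$ for $\beta$-nice compression under a cardinality constraint (their Theorem 3.3), and $\alpha/r$ for GREEDY under any hereditary constraint (their Theorem 3.5). At fixed capacity, both are of order $1/\log n$.

The loss arises because every round may permanently discard part of the optimum. We instead keep every item in play and let selected items multiply. An item that is selected often soon reaches almost every machine, so it can be wanted but absent in only about $r-1$ rounds, however long the algorithm runs.

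**Our contribution.** For every hereditary constraint, we replace $\alpha/r$ by

$$\alpha\cdot\frac{T-r+1}{T}\qquad\text{in }T\ge r\text{ rounds},$$

up to an arbitrarily small error, using capacity $O(\mu_r)$ and $O(n/\mu)$ machines (Theorem 3.2). Thus $2r$ rounds give $\alpha/2$, and $O(r/\varepsilon)$ rounds give $(1-\varepsilon)\alpha$. The algorithm also approaches $\alpha$ at a capacity independent of $n$. We prove that this trade-off is optimal for all fixed $T\ge r\ge2$ (Theorem 4.1), so the extra rounds are necessary in general. For cardinality and matroid constraints, we obtain constant factors with no extra rounds (Theorem 3.5).

## 2. Background and Related Work

Let $f$ be a non-negative monotone submodular function on a set $V$ of $n$ items. Write $S+x=S\cup\{x\}$ and $f(x\mid S)=f(S+x)-f(S)$. The feasible family $\mathcal I$ is *hereditary*, that is, closed under subsets, and its members have size at most $k$. Let OPT maximize $f$ over $\mathcal I$. The family is a *$p$-system* if, within every subset of $V$, the sizes of maximal feasible sets differ by a factor of at most $p$.

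GREEDY repeatedly adds a feasible item of largest marginal value, with ties broken by a fixed order. Its factor $\alpha$ is $1-1/e$ for cardinality constraints (Nemhauser et al., 1978). On $p$-systems it is $1/(p+1)$ (Fisher et al., 1978), and $1/p$ if $f$ is linear (Jenkyns, 1976).

We use the following standard fact. If a random set $O\subseteq\mathrm{OPT}$ contains each item of OPT with probability at least $1-\theta$, then

$$\mathbb E[f(O)]\ge(1-\theta)f(\mathrm{OPT}).\tag{1}$$

Indeed, order OPT and let $w_x\ge0$ be the marginal value of $x$ given its predecessors. Then $f(O)\ge f(\emptyset)+\sum_{x\in O}w_x$, with equality for $O=\mathrm{OPT}$.

Much of the earlier work needs capacity at least $\mu_2=\sqrt{nk}$. This includes the two-round algorithms of Mirzasoleiman et al. (2013), Barbosa et al. (2015), Mirrokni & Zadimoghaddam (2015) and Liu & Vondrák (2019). It also includes the framework of Barbosa et al. (2016), which is the closest in spirit to ours. That framework approaches $\alpha$ by giving every machine all previously selected items, which is impossible at small capacity.

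For smaller machines, Kumar et al. (2013) obtain $1/2-\varepsilon$ under a cardinality constraint. They approach the greedy factor on $p$-systems at the price of a factor $\log\Delta$ in the rounds, where $\Delta$ is the range of the marginal values. Assadi & Khanna (2018) obtain $1-1/e-\varepsilon$ under a cardinality constraint when the capacity is a small power of $n$. For hereditary constraints, Gopal et al. (2024) obtain $\alpha b/(m+b)$ on a tree with $m$ leaves and branching factor $b$. We know of no earlier guarantee better than $\alpha/r$ for general hereditary constraints in $O(r)$ rounds at fixed capacity.

Streaming algorithms also use little memory, and recent ones cover matroids and $p$-systems (Buchbinder et al., 2026; Aggarwal, 2026; Hajiaghayi et al., 2026). They are measured in sequential passes over the data, which do not directly translate into parallel rounds.

Our replication step comes from linear programming. Clarkson (1995) repeatedly increases the weights of violated constraints, Gärtner et al. (2008) abstract this to violator spaces, and Assadi et al. (2019) use large multipliers to save rounds. Hinnenthal et al. (2019) represent weights by copies and delete copies at random while keeping the originals, as we do. These methods seek exact solutions, and their round bounds grow with the dimension, which here is $k$. Our analysis instead bounds how often each single item is a violator. By (1), this suffices for approximation.

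| Algorithm | Constraint | Capacity | Rounds | Factor |
|---|---|---|---|---|
| Barbosa et al. (2016) | hereditary | $\ge\mu_2$ | $O(1/\varepsilon)$ | $\alpha-\varepsilon$ |
| Kumar et al. (2013) | cardinality | $O(kn^\delta\log n)$ | $O(1/\delta)$ | $1/2-\varepsilon$ |
| Kumar et al. (2013) | $p$-system | $O(kn^\delta\log n)$ | $O(\frac{\log\Delta}{\varepsilon\delta})$ | $\frac1{p+1}-\varepsilon$ |
| TREE | hereditary | $\mu_r$ | $r$ | $\alpha/r$ |
| Theorem 3.2(a) | hereditary | $O(\varepsilon^{-3/2}\mu_r)$ | $T\ge r$ | $(\frac{T-r+1}T-\varepsilon)\alpha$ |
| Theorem 3.2(b) | hereditary | $\max(\mu_r,6k/\varepsilon^2)$ | $O(r/\varepsilon)$ | $(1-\varepsilon)\alpha$ |
| Theorem 3.2(c) | hereditary | $\max(\mu_r,2k)$ | $24r$ | $\alpha/8$ |
| Theorem 3.5 | cardinality | $O(\varepsilon^{-3}\mu_r)$ | $r$ | $1/2-\varepsilon$ |
| Theorem 3.5 | matroid | $O(\varepsilon^{-2}\mu_r)$ | $r$ | $1/4-\varepsilon$ |

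*Table 1. Guarantees under limited capacity.*

## 3. A Multi-Round Framework with Replication

**Problem definition.** In each round, a machine holds at most $\mu$ items and may query value and feasibility on subsets of them. The algorithm chooses the initial placement, and items may be moved and copied between rounds. The machines share random bits. The output is a feasible set held by one machine. Throughout this section, $2k\le\mu<n$ and $0<\varepsilon<1$, and $r$ is any integer with $\mu\ge\mu_r$. In particular, $r\ge2$. The smallest such $r$ is the round count of TREE.

**Framework.** We maintain a pool of *tokens*, each of which carries an item or is blank. Every item has one permanent token, and all other tokens are temporary. The machines run a *selection rule*, which is a deterministic map $\mathcal A$ with $\mathcal A(R)\subseteq R$ and $|\mathcal A(R)|\le k$.

**Algorithm 1** REPLICATE AND THIN

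*Input:* $V$, rule $\mathcal A$, capacity $\mu$, number of rounds $T$, integer $\lambda\ge2$.

1. Set $m=\lceil4n/\mu\rceil$ and $P=m\mu-n$. Start with the $n$ permanent tokens and $P$ blank temporary tokens.
2. For $t=1,\dots,T$:
   - Arrange the pool uniformly at random on $m$ machines with $\mu$ slots each.
   - Let $R_t$ be the set of items in the first $\mu-1$ slots of machine 1. Record $S_t=\mathcal A(R_t)$.
   - Each machine applies $\mathcal A$ to the set of all its items. It creates $\lambda-1$ new temporary tokens for each selected item, and pads these with blanks to exactly $k(\lambda-1)$ new tokens.
   - Delete uniformly random temporary tokens, old or new, until $P$ remain.
3. Return the best of $S_1,\dots,S_T$.

One extra machine retains the best earlier candidate. Because of the padding, all deletions and routes can be fixed in advance from the shared random bits. We always have $k(\lambda-1)\le\mu$, so each machine sends and receives $O(\mu)$ tokens per round, and no broadcast is needed. With GREEDY, each round makes $O(nk)$ oracle calls.

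**Definition 3.1.** *An item $x$ **violates** $R$ if $x\notin R$ and $x\in\mathcal A(R+x)$. The rule $\mathcal A$ is **$\alpha$-certifying** if, for every $R$, the set $\mathcal A(R)$ is feasible and $f(\mathcal A(R))\ge\alpha f(O)$ for every $O\in\mathcal I$ that contains no violator of $R$.*

This definition covers both settings of Lucic et al. (2016). First, GREEDY is $\alpha$-certifying if it is an $\alpha$-approximation on every subset of $V$. As Barbosa et al. (2015) observed, its runs on $R$ and $R\cup O$ coincide. Otherwise, at their first difference the second run picks some $x\in O\setminus R$, and then so does the run on $R+x$.

Second, consider a cardinality constraint. A rule is *$\beta$-nice* (Mirrokni & Zadimoghaddam, 2015) if removing an unselected item leaves its output unchanged, and every unselected item satisfies $f(x\mid\mathcal A(R))\le\beta f(\mathcal A(R))/k$. This inequality then holds for every non-violator $x$. Summing it over $O$ shows that the rule is $1/(1+\beta)$-certifying.

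### 3.1. Approximation Factor for Hereditary Constraints

**Theorem 3.2.** *Let $\mathcal A$ be $\alpha$-certifying. For a suitable $\lambda$, Algorithm 1 uses $O(n/\mu)$ machines and returns $S\in\mathcal I$ with the following guarantees.*

*(a) If $\mu\ge16\varepsilon^{-3/2}\mu_r$, then for every $T\ge r$,*

$$\mathbb E[f(S)]\ge\alpha\Big(\frac{T-r+1}{T}-\varepsilon\Big)f(\mathrm{OPT}).$$

*(b) If $\mu\ge6k/\varepsilon$, then $\mathbb E[f(S)]\ge(1-\varepsilon)\alpha f(\mathrm{OPT})$ after $O\big(\frac{\log(n/k)}{\varepsilon\log(\varepsilon\mu/k)}\big)$ rounds. This is $O(r/\varepsilon)$ rounds if $\mu\ge6k/\varepsilon^2$.*

*(c) For every $\mu\ge2k$, we have $\mathbb E[f(S)]\ge\alpha f(\mathrm{OPT})/8$ after $24r$ rounds.*

The proof tracks a logarithm-like function of the number of tokens of one item. This potential grows when the item is likely to be a violator. It cannot grow far, because a machine selects each item at most once. Set $q=mk/P$. Since $4n\le m\mu\le5n$, we have

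$$P\le4n\qquad\text{and}\qquad q\le\frac{4k}{3\mu}.$$

**Lemma 3.3.** *Let $h:[1,\infty)\to\mathbb R$ be concave and increasing, with $h(1)=0$ and $h(\lambda z)=h(z)+1$. Suppose that $y\,(h(y+1)-h(y))\le\kappa$ for all integers $y\ge1$. Then, for every selection rule and every item $x$,*

$$\sum_{t=1}^T\Pr[x\text{ violates }R_t]\le h(1+P/k)+T\kappa\ln\big(1+(\lambda-1)q\big).$$

**Proof.** Let $Z_t\ge1$ be the number of tokens of $x$ at the start of round $t$. Let $X_t\le\min(Z_t,m)$ be the number of machines that select $x$ for replication in that round.

*Selection.* Condition on the pool and fix a token of $x$. The other tokens on its machine form a uniform $(\mu-1)$-subset of the pool, conditioned to avoid this token. The tokens that define $R_t$ form such a subset without the conditioning. A subset containing the token is never violated by $x$, so the conditioning can only increase the probability of violation.

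If $x$ violates the set of items on these other tokens, then the fixed token is the only token of $x$ on its machine, and the machine selects $x$. Summing over the $Z_t$ tokens and averaging over the pool gives

$$\mathbb E[X_t/Z_t]\ge\Pr[x\text{ violates }R_t].$$

*Replication.* With $\phi=X_t/Z_t\in[0,1]$, the number of tokens of $x$ becomes $(1-\phi)Z_t+\phi\lambda Z_t$. By concavity, $h$ increases by at least $\phi$.

*Thinning.* Delete tokens one at a time. Suppose that $J$ temporary tokens remain and $y$ of them carry $x$. If $y=0$, nothing changes. Otherwise the expected decrease of $h$ is $\frac yJ(h(y+1)-h(y))\le\kappa/J$. Summing over $P<J\le P+mk(\lambda-1)$ bounds the total expected decrease by $\kappa\ln(1+(\lambda-1)q)$.

Since $h(Z_1)=0$, these three steps give

$$\mathbb E[h(Z_{T+1})]\ge\sum_{t=1}^T\Pr[x\text{ violates }R_t]-T\kappa\ln\big(1+(\lambda-1)q\big).$$

It remains to bound the left side. If $\mathbb E[Z_t]-1\le P/k$, then

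$$\mathbb E[Z_{t+1}]-1\le\frac{P}{P+mk(\lambda-1)}\Big(\frac Pk+m(\lambda-1)\Big)=\frac Pk.$$

Induction and Jensen's inequality give $\mathbb E[h(Z_{T+1})]\le h(1+P/k)$. □

**Proof of Theorem 3.2.** Let $\theta=\max_x\frac1T\sum_t\Pr[x\text{ violates }R_t]$. Choose $t$ uniformly, and let $O$ consist of the items of OPT that do not violate $R_t$. This set is feasible by heredity. By Definition 3.1 and (1),

$$\mathbb E[f(S)]\ge\mathbb E[f(S_t)]\ge\alpha\,\mathbb E[f(O)]\ge\alpha(1-\theta)f(\mathrm{OPT}).$$

We now bound $\theta$ in each case.

(a) Let $h$ interpolate linearly between the values $h(\lambda^j)=j$ for $j=0,1,\dots$. Its slope on $[\lambda^j,\lambda^{j+1}]$ is $1/(\lambda^j(\lambda-1))$, so Lemma 3.3 applies with $\kappa=\lambda/(\lambda-1)$. By concavity, $h$ lies below the line that extends its piece on $[\lambda^{r-1},\lambda^r]$. Hence

$$h(1+P/k)\le r-1+\frac{P/k}{\lambda^{r-1}(\lambda-1)}\le r-1+\frac{8n}{k\lambda^r},$$

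and therefore

$$\theta\le\frac{r-1}T+\frac{8n}{Tk\lambda^r}+\lambda q.$$

Take $\lambda=\lceil(8n/(\varepsilon k))^{1/r}\rceil$. The second term is at most $\varepsilon/T\le\varepsilon/2$. Since $\lambda\le2\sqrt{8/\varepsilon}\,\mu_r/k$, the capacity assumption gives $\lambda q\le\varepsilon/2$.

For the other two parts, take $h=\log_\lambda$ and $\kappa=1/\ln\lambda$. Then

$$\theta\le\frac{\log_\lambda(5n/k)}{T}+\log_\lambda\big(1+(\lambda-1)q\big).\tag{2}$$

(b) Take $\lambda=1+\lfloor3\varepsilon\mu/(8k)\rfloor\ge3$ and $T=\lceil(2/\varepsilon)\log_\lambda(5n/k)\rceil$. Both terms of (2) are at most $\varepsilon/2$. If $\mu\ge6k/\varepsilon^2$, then $\varepsilon\mu/k\ge\sqrt{\mu/k}$, so $T=O(r/\varepsilon)$.

(c) Take $\lambda=\lfloor\mu/k\rfloor$. The second term of (2) is at most $\log_\lambda(\frac73-\frac4{3\lambda})<3/4$. To see this, check $\lambda=2,3$ directly and use $\log_4(7/3)<3/4$ for $\lambda\ge4$. Also, $5n/k\le5(\lambda+1)^r\le\lambda^{3r}$. For $T=24r$ we obtain $\theta\le7/8$. □

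For cardinality constraints, part (b) gives $1-1/e-\varepsilon$ at capacity $6k/\varepsilon$. The same factor can be approached for all matroids by changing the selection rule. The proof is in Appendix A.

**Corollary 3.4.** *Under a matroid constraint, any capacity $\mu\ge12k/\varepsilon^2$ allows a polynomial-time algorithm with expected factor $1-1/e-O(\varepsilon)$. It uses $O(n/\mu)$ machines and $O\big(\frac{\log(n/k)}{\varepsilon\log(\varepsilon^2\mu/k)}\big)$ rounds.*

### 3.2. Approximation Factor for Cardinality and Matroid Constraints in r Rounds

For these constraints, a machine can carry its solution from one round to the next. It then suffices that an item is a non-violator in *one* round.

**Theorem 3.5.** *There is an absolute constant $C$ such that the following expected factors are attainable in exactly $r$ rounds, in polynomial time and on $O(\varepsilon^{-2}\log(2/\varepsilon)\,n/\mu)$ machines:*

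- *$1/2-\varepsilon$ under a cardinality constraint, if $\mu\ge C\varepsilon^{-3}\mu_r$;*
- *$1/4-\varepsilon$ under a matroid constraint, if $\mu\ge C\varepsilon^{-2}\mu_r$.*

An *incremental rule of size $K\ge k$* keeps a state $\sigma$ with at most $K$ items. Given a batch $R$, it deterministically selects at most $K$ items $\mathcal A(\sigma,R)\subseteq R$ and updates its state. This update *settles* $x$ if $x\in R$ or $x\notin\mathcal A(\sigma,R+x)$. The rule has *factor $\rho$* if its state always provides a feasible set $S$ with $f(S)\ge\rho f(O)$ for every feasible set $O$ of items settled so far.

The next lemma adapts known streaming algorithms and is proved in Appendix B.

**Lemma 3.6.** *There are polynomial-time incremental rules of size $O(k/\varepsilon)$ and factor $1/(2+2\varepsilon)$ for cardinality constraints, and of size $k$ and factor $1/4$ for matroids.*

**Proof of Theorem 3.5.** Take a rule from Lemma 3.6 and let $\eta=\varepsilon/3$. For large $C$ we have $\mu\ge16\eta^{-2}K(n/k)^{1/r}$. Set

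$$\nu=\mu-K,\qquad g=\Big\lceil\frac8\eta\ln\frac2\eta\Big\rceil,\qquad m=\Big\lceil\frac{gn}{\eta\nu}\Big\rceil,\qquad\lambda=\Big\lfloor\frac{\eta\nu}K\Big\rfloor.$$

Start with $g$ tokens per item and $m$ machines with empty states. In each round, send every token to an independent uniformly random machine. A machine that is sent more than $\nu$ distinct items drops its batch and skips the round. Every other machine updates its state and creates $\lambda$ tokens per selected item. Old tokens are discarded. After round $r$, return the solution of machine 1. In every round, at most $\eta m\nu$ tokens are sent.

Fix an item $x$, and define $Z_t$ and $X_t$ as before, so that $Z_{t+1}=\lambda X_t$. In round $t$, first reveal the destinations of the tokens of all other items. Let $B_i$ be the set of items they bring to machine $i$, whose state is $\sigma_i$. Call the machine *crowded* if $|B_i|\ge\nu$. At most $\eta m$ machines are crowded. Call an uncrowded machine *open* if $x\in\mathcal A(\sigma_i,B_i+x)$. An uncrowded machine settles $x$ unless it is open and receives no token of $x$.

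Let $\mathcal E$ be the event that more than $2\eta m$ machines never settle $x$. On $\mathcal E$, in every round more than $\eta m$ open machines receive no token of $x$.

Now reveal the destinations of the tokens of $x$ one at a time. Call a step a *success* if it hits a new open machine, or if at most $\eta m$ open machines remain unhit before it. Each step succeeds with conditional probability at least $\eta$. On $\mathcal E$, the number $N_t$ of successes is at most $X_t$.

Put $a=\eta\lambda/2$ and $z_t=ga^{t-1}$. Our parameters satisfy

$$2(n/k)^{1/r}\le\frac{\eta^2\mu}{8K}\le a\le\frac{\eta^2\nu}{2K}.$$

By the Chernoff bound,

$$\sum_{t=1}^r\Pr\big[Z_t\ge z_t\text{ and }N_t<\eta z_t/2\big]\le\sum_{t=1}^re^{-\eta z_t/8}\le\sum_{t\ge1}(\eta/2)^{2^{t-1}}\le\eta.$$

Suppose that $\mathcal E$ occurs and none of these events does. By induction, $Z_t\ge z_t$ and $X_t\ge\eta z_t/2$ for all $t\le r$. Since $a^r\ge4n/K$,

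$$X_r\ge\frac{\eta g}2\cdot\frac{a^r}a\ge\frac{4gn}{\eta\nu}>m,$$

which is impossible. Thus $\Pr[\mathcal E]\le\eta$. By symmetry, machine 1 settles $x$ with probability at least $1-3\eta=1-\varepsilon$. Applying (1) to the settled items of OPT gives the factor $(1-\varepsilon)\rho$, which proves both claims. □

## 4. A Matching Lower Bound

We now show that Theorem 3.2(a) cannot be improved. The bound holds even if the machines share all oracle answers for free, and each machine may load any $\mu$ items of $V$ at the start of each round.

**Theorem 4.1.** *Fix integers $T\ge r\ge2$ and $\varepsilon>0$. There are $p\in\mathbb N$ and $c>0$ such that the following holds for all sufficiently large $k$ and all $n,\mu$ with $k\le\mu\le c\mu_{r-1}$. For every randomized $T$-round algorithm with capacity $\mu$ and at most $2^{ck}$ machines and queries, there are a $p$-system on $n$ items with feasible sets of size at most $k$ and a non-negative linear $f$ on which*

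$$\mathbb E[f(S)]\le\frac1p\Big(\frac{T-r+1}T+\varepsilon\Big)f(\mathrm{OPT}).$$

GREEDY has $\alpha=1/p$ on these instances. The two theorems therefore match whenever $\mu=k(n/k)^\delta$ for a fixed $\delta\in(\frac1r,\frac1{r-1})$, with $n/k\to\infty$ and $\log n=o(k)$. In this range, $\alpha/r$ is optimal for exactly $r$ rounds, and a factor $(1-\varepsilon)\alpha$ requires at least $(r-1)/\varepsilon$ rounds.

Hiding one layer of structure per round is a classical technique (Karp et al., 1988; Balkanski & Singer, 2018). Layered $p$-systems also appear in the streaming lower bounds of Buchbinder et al. (2026) and Aggarwal (2026). Our instance has $T$ equally valuable layers, each of which must be filtered $r-1$ times. We schedule the filtering steps so that at most $T-r+1$ layers can be used together.

**Schedule.** Let $u=T-r+1$. Write the sequence $T,T-1,\dots,1$ a total of $u$ times, and cut the result into $T$ consecutive blocks of length $u$. Let $G_i$ be the set of entries of block $i$. Then $|G_i|=u$ and $0\notin G_i$. A non-decreasing subsequence takes at most one entry from each repetition. Consequently,

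$$\text{if }i_1<\dots<i_\ell,\quad t_1\le\dots\le t_\ell\quad\text{and}\quad t_j\in G_{i_j}\text{ for all }j,\quad\text{then }\ell\le u.\tag{3}$$

**Instance.** Let $M\ge2$ be a large integer that depends on $T$ and $\varepsilon$. Set

$$Q=2M^T,\quad p=\Big\lceil1+\frac{QM}{M-1}\Big\rceil,\quad s=\Big\lfloor\frac k{Q^2}\Big\rfloor,\quad s_i=sM^{i-1},\quad\gamma=\frac s{6\mu}.$$

Split $V$ into nearly equal public layers $V_1,\dots,V_T$. The objective $f$ gives weight $1/s_{i+1}$ to each item of $V_i$.

In each layer, draw hidden sets $V_i=U_i^1\supseteq\dots\supseteq U_i^{T+1}$ as follows. If $t\in G_i$, then $U_i^{t+1}=U_i^t$. Otherwise $U_i^{t+1}$ keeps each item of $U_i^t$ independently with probability $\gamma$. Let $W_i$ keep each item of $U_i^{T+1}$ independently with probability $1/2$. Let $O$ consist of the first $\min(|W_i|,Qs_{i+1})$ items of each $W_i$.

Let $\mathcal J$ be the family of sets $S$ that obey the following rules, where all indices range over $1,\dots,T$.

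- **(R1)** $|S\cap V_i|\le s_{i+1}$.
- **(R2)** If $t-1\notin G_i$, then $|S\cap(U_i^t\setminus U_i^{t+1})|\le s_i$.
- **(R3)** If $j<i$ and $t-1\notin G_j$, then $|S\cap U_j^t|\le s_j$ or $|S\cap(V_i\setminus U_i^{t+1})|\le s_i$.

The constraint is the hereditary family $\mathcal I=\mathcal J\cup2^O$. Every set of size at most $s$ lies in $\mathcal J$. Every set in $\mathcal J$ has size at most $Qs$, and $|O|\le Q^2s\le k$.

**Lemma 4.2.** *$\mathcal I$ is a $p$-system.*

**Proof.** Let $S,B\in\mathcal I$ with $|B|>p|S|$. It suffices to find $x\in B\setminus S$ with $S+x\in\mathcal I$. If $|S|<s$, any $x$ works. Otherwise $|B|>Qs$, so $B\subseteq O$. If also $S\subseteq O$, any $x$ works again. We may therefore assume $S\in\mathcal J$.

Choose $x\in B\setminus S$ in the layer $V_j$ of largest index. Then

$$p|S|<|B|\le|S|+Q\sum_{i\le j}s_{i+1}\le|S|+(p-1)s_{j+1},$$

so $|S+x|\le s_{j+1}$. Thus (R1) still holds. Since $x\in U_j^{T+1}$, adding it changes no count in (R2) or in the second alternative of (R3). It can affect the first alternative only for pairs $(j,i)$ with $i>j$. For these pairs the second alternative holds, because $|S+x|\le s_{j+1}\le s_i$. □

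**Lemma 4.3.** *Let $S\in\mathcal J$ satisfy $|S\cap U_i^{T+1}|\le s$ for every $i$ with $T\notin G_i$. Then $f(S)\le u+T(T+1)/M$.*

**Proof.** Call layer $i$ *large* if $|S\cap V_i|>(T+1)s_i$. A large layer contributes at most $1$ to $f(S)$, and any other layer at most $(T+1)/M$. We show that at most $u$ layers are large.

Put $U_i^{T+2}=\emptyset$. For each large layer $i$, the pigeonhole principle gives $b_i\in\{0,\dots,T\}$ with

$$\big|S\cap(U_i^{b_i+1}\setminus U_i^{b_i+2})\big|>s_i.$$

Then $b_i\in G_i$, by (R2) if $b_i<T$ and by the hypothesis if $b_i=T$. Let $a_i\le b_i$ be minimal with $\{a_i,\dots,b_i\}\subseteq G_i$. Then $a_i-1\notin G_i$ and $|S\cap U_i^{a_i}|>s_i$.

Let $j<i$ be large layers. If $a_j>b_i$, then $S$ has more than $s_i$ items in $V_i\setminus U_i^{a_j+1}$, which contradicts (R3) for $t=a_j$. Hence $a_j\le b_i$. For each large $i$, the number $\max\{a_j:j\le i,\ j\text{ large}\}$ thus lies in $\{a_i,\dots,b_i\}\subseteq G_i$. These numbers are non-decreasing in $i$, so (3) applies. □

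**Proof of Theorem 4.1.** We first bound the optimum. Each layer is subsampled at rate $\gamma$ exactly $r-1$ times. For large $k$ we have $\gamma\ge k/(12Q^2\mu)$, and the capacity assumption gives $n\ge k(\mu/(ck))^{r-1}$. For small $c$, therefore,

$$\mathbb E|W_i|\ge\frac n{4T}\gamma^{r-1}\ge\frac k{4T}(12Q^2c)^{-(r-1)}\ge2k.$$

By the Chernoff bound, with probability $1-2^{-\Omega(k)}$ all $|W_i|\ge k$. In that case $f(\mathrm{OPT})\ge f(O)=QT$.

Next, fix the random bits of the algorithm. Value queries reveal nothing, as $f$ is public. Write $U^t=(U_1^t,\dots,U_T^t)$. Let $\mathcal J_t$ be defined by (R1) and those rules (R2) and (R3) whose time index is at most $t$. This family depends only on $U^1,\dots,U^{t+1}$.

Consider the *ideal run*, which answers the feasibility queries of round $t$ according to $\mathcal J_t$ and stops if a resource bound is exceeded. In this run, the set $H$ held by any machine in round $t$ depends only on $U^1,\dots,U^t$. Condition on these sets, and let $t<t'\le T+1$ with $t'-1\notin G_i$. Items belong to $U_i^{t'}$ independently with probability at most $\gamma$, so

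$$\Pr\big[|H\cap U_i^{t'}|>s\big]\le\binom\mu s\gamma^s\le(e/6)^s\le2^{-s}.\tag{4}$$

Moreover, the whole ideal run is determined by $U^1,\dots,U^{T+1}$. Hence, for each set $B$ that it queries or outputs,

$$\Pr\big[|B|>s\text{ and }B\subseteq O\big]\le2^{-s}.\tag{5}$$

There are $O(T^32^{ck})$ events in (4) and (5). For $c\le1/(4Q^2)$, none of them occurs with probability $1-2^{-\Omega(k)}$.

Assume that none occurs. By (4), every set queried in round $t$ obeys all rules of index greater than $t$, so $\mathcal J_t$ and $\mathcal J$ agree on it. By (5), $\mathcal J$ and $\mathcal I$ agree on all queries and on the output. The real run thus coincides with the ideal run, and its output lies in $\mathcal J$. The case $t'=T+1$ of (4) supplies the hypothesis of Lemma 4.3.

The ratio $f(S)/f(\mathrm{OPT})$ never exceeds $1$. Averaging over the instance and the random bits gives

$$\mathbb E\Big[\frac{f(S)}{f(\mathrm{OPT})}\Big]\le\frac1Q\Big(\frac uT+\frac{T+1}M\Big)+2^{-\Omega(k)}.$$

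We have $p/Q\to1$ as $M\to\infty$. Choosing first $M$ and then $k$ large makes the right side at most $(u/T+\varepsilon)/p$. Some fixed instance is at most this average. □

## 5. Conclusion

Fixed machine capacity does not force the approximation factor to decay with the size of the data. Replication recovers the centralized greedy factor under any hereditary constraint, up to an arbitrarily small loss. The fraction of that factor attainable in $T$ rounds is $(T-r+1)/T$, and the guarantee of Lucic et al. (2016) is the first point of this curve. Our lower bound concerns fixed $T$ and $p$-systems with large $p$. It leaves open the exact trade-off for matroids, as well as the behavior at capacities within a constant factor of a threshold $\mu_r$.

## A. Detailed Analysis of Corollary 3.4

We use a discretized continuous greedy algorithm (Călinescu et al., 2011; Badanidiyuru & Vondrák, 2014). Its randomness is shared across machines, as in Barbosa et al. (2016). Ignore the loops of the matroid, and let $L=\lceil1/\varepsilon\rceil$.

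Let $F(y)=\mathbb E[f(\{x:\xi_x<y_x\})]$, with $\xi$ uniform in $[0,1]^V$, be the multilinear extension. Let $\hat F$ be its empirical average over $N$ shared samples of $\xi$. Evaluating $\hat F(y)$ needs only the items in the support of $y$.

At most $(n+1)^{Lk}$ points of $[0,1]^V$ are sums of at most $Lk$ vectors $\mathbf 1_x/L$. At these points, every sampled value lies in $[0,Lkf(\mathrm{OPT})]$. By Hoeffding's inequality, $N=\mathrm{poly}(k,L,\log n)$ samples ensure, with probability at least $1-\varepsilon$, that

$$|\hat F-F|\le\zeta:=\frac{\varepsilon f(\mathrm{OPT})}{2Lk}$$

at all of them. Fix such samples.

On input $R$, start from $y=0$ and perform $L$ phases. Each phase builds a base of $R$ from scratch. At each step it adds the feasible item $x$ that maximizes $\hat F(y+\mathbf 1_x/L)$, with fixed tie-breaking, and increases $y_x$ by $1/L$. Let $\mathcal A(R)$ be the support of the final $y$. This is a selection rule with $Lk$ in place of $k$.

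Let $O\in\mathcal I$ contain no violator of $R$. As for GREEDY, the runs on $R$ and $R\cup O$ coincide. Consider a phase that moves $y$ to $y'$ and builds the base $B$. Extend $O$ to a base $O'$ of $R\cup O$. There is a bijection $\psi:B\to O'$ such that $B-b+\psi(b)$ is a base for every $b\in B$ (Brualdi, 1969). Thus $\psi(b)$ was a candidate when $b$ was chosen. The partial derivatives of $F$ are non-negative and non-increasing, so

$$F(y')-F(y)\ge\frac1L\sum_{x\in O}\partial_xF(y')-2k\zeta\ge\frac{f(O)-F(y')}L-2k\zeta.$$

After $L$ phases,

$$F(y)\ge\big(1-(1+1/L)^{-L}\big)f(O)-\varepsilon f(\mathrm{OPT}).$$

The point $y$ lies in the matroid polytope. Pipage rounding turns it into an independent subset of its support with expected value at least $F(y)$ (Călinescu et al., 2011). Use this subset as the candidate $S_t$ in Algorithm 1.

The bound $\theta\le\varepsilon$ in the proof of Theorem 3.2(b) holds for every selection rule. It applies here because $\mu\ge6Lk/\varepsilon$. Together with (1) and $(1+1/L)^{-L}\le1/e+\varepsilon$, it gives the factor $1-1/e-O(\varepsilon)$. □

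## B. Detailed Analysis of Lemma 3.6

By subtracting a constant, we may assume $f(\emptyset)=0$. We ignore loops and items of value zero.

**Cardinality constraints.** We use the sieve of Badanidiyuru et al. (2014), with low thresholds discarded as in Kazemi et al. (2019). For each integer power $\tau$ of $1+\varepsilon$, a set $S_\tau$ starts empty. It scans each batch in a fixed order and takes $x$ if $f(S_\tau)<k\tau$ and $f(x\mid S_\tau)\ge\tau$. Hence $f(S_\tau)\ge\tau|S_\tau|$ and $|S_\tau|\le k$.

Once an item has been seen, let $\tau^*$ be the largest $\tau$ with $f(S_\tau)\ge k\tau$. Before that, no item is settled. The value $\tau^*$ never decreases. The state consists of the non-empty sets $S_\tau$ with $\tau\ge\tau^*$. The selected items are the batch items in the new state, and the solution is $S_{\tau^*}$.

We claim that every settled item $x$ satisfies $f(x\mid S_\tau)<\tau$ for all $\tau>\tau^*$. This is immediate if $x$ was in a batch. Otherwise, at some batch $R$, the run on $R+x$ leaves $x$ out of all retained sets. The run on $R$ then has the same sets at those thresholds, and hence the same $\tau^*$. Each threshold above $\tau^*$ rejected $x$ because of its marginal value. By submodularity, the inequality persists.

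Let $\tau'=(1+\varepsilon)\tau^*$. Every set $O$ of at most $k$ settled items now satisfies

$$f(O)\le f(S_{\tau'})+k\tau'\le2k\tau'\le2(1+\varepsilon)f(S_{\tau^*}).$$

This proves the factor. Taking $O=S_\tau$ gives $|S_\tau|\le2k\tau'/\tau$. Summing over $\tau\ge\tau^*$ bounds the size by $O(k/\varepsilon)$.

**Matroid constraints.** We adapt the exchange rule of Chakrabarti & Kale (2015) so that it accepts at most $k$ items per batch. The state is an independent set $S$ with recorded weights $w$. Let $S_{\ge\tau}$ be its items of weight at least $\tau$. The *price* $\pi(x)$ is the largest $\tau$ such that $S_{\ge\tau}$ spans $x$, and is $0$ if $S$ does not span $x$.

During a batch, let $H$ consist of the state at the start of the batch and all items accepted since. While some batch item has $f(x\mid H)>2\pi(x)$, accept one with the largest $f(x\mid H)$, breaking ties by a fixed order. Record $w(x)=f(x\mid H)$ and add $x$ to $S$. If this creates a circuit, evict its lightest item, whose weight is the price of $x$ before the insertion. The selected items are those accepted in the batch.

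An evicted item is spanned by remaining items that are at least as heavy, so prices never decrease. Within a batch, marginal values never increase, and therefore accepted weights do not increase either. An item evicts only a strictly lighter one, so nothing accepted in a batch is evicted in that batch. Thus at most $k$ items are selected.

Let $A$ be the set of all items ever accepted. We use three bounds.

- Each acceptance raises $f(A)$ by at most its recorded weight, and raises $w(S)$ by at least half of that weight. Hence $f(A)\le2w(S)$.
- Order the current members of $S$ by their latest acceptance. When each was accepted, its predecessors lay in $H$. Hence $w(S)\le f(S)$.
- For each $\tau>0$, the set $S_{\ge\tau}$ spans at most $|S_{\ge\tau}|$ items of an independent set $O$. Integrating over $\tau$ gives $\sum_{x\in O}\pi(x)\le w(S)$.

If a batch $R$ settles $x$, the runs on $R$ and $R+x$ coincide and end with $f(x\mid H)\le2\pi(x)$. Therefore $f(x\mid A)\le2\pi(x)$ from then on. For every independent set $O$ of settled items,

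$$f(O)\le f(A)+\sum_{x\in O}f(x\mid A)\le4w(S)\le4f(S).\qquad\square$$
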